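# Efficient Search for a Randomly Walking Target: A Tight n log log n Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long it takes, in the worst case over connected environments with $n$ cells, to find an unseen target that performs a random walk. For one searcher the optimal expected capture time is $\Theta(n\log\log n)$. For $K\le n^{1-\epsilon}$ searchers who choose their starting cells, with $\epsilon>0$ fixed, it is $\Theta((n/K)\log\log n)$. The upper bound comes from a randomized polynomial-time algorithm that uses only the map and needs no communication after deployment. It holds for every prior and every reversible motion model along the edges whose stationary probabilities are at least inverse polynomial in $n$. The lower bound holds even for jointly planned paths with a known prior and motion model. We also show that, without reversibility, a known Markov chain moving along the edges can force one searcher to spend expected time $\Omega(n\log n/\log\log n)$.

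## 1 Introduction

Robots looking for a lost person in a building should finish as quickly as possible. Hollinger et al. (2009) formalized this task as Multi-robot Efficient Search Path Planning (MESPP). Searchers move on a graph of cells, and an unseen target moves on the same graph according to a known *dispersion matrix*. Their stated goal is minimum expected capture time. Their guarantees, however, concern a discounted reward, and they examine capture time experimentally. This leaves a basic question: how quickly can such a target be found?

A stationary target is found in $O(n)$ steps by touring a spanning tree. An arbitrary target that cannot see the searcher is found in $O(n\log n)$ expected steps (Adler et al., 2003). A random walker makes no effort to hide, so one might expect linear time to suffice. This paper shows that the answer lies strictly between these bounds. For one searcher, the situation is as follows.

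| Target | Worst-case optimal expected capture time | Source |
|---|---|---|
| Stationary | $\Theta(n)$ | Folklore |
| Random walk | $\Theta(n\log\log n)$ | Corollary 1, Theorem 4 |
| Markov chain along the edges | $\Omega(n\log n/\log\log n)$ and $O(n\log n)$ | Theorem 5; Adler et al. (2003) |

The double logarithm comes from a conflict. A searcher that stays in a region wastes effort, because the target drifts into cells already inspected. A searcher that changes regions often wastes time traveling. A random walk needs about $L^2$ steps to cross a corridor of length $L$, so the conflict can recur each time the size of a region is raised to a fixed power. This allows about $\log\log n$ repetitions. We construct environments in which all of them are costly, and an algorithm that pays only a constant for each. The algorithm extends to teams with linear speedup once the searchers are deployed.

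Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 prepares the environment and the motion model. Section 5 gives the algorithm and its guarantees, Section 6 proves the lower bounds, and Section 7 concludes. Two lemmas are proved in the appendices.

## 2 Related Work

Optimizing a searcher's path is computationally hard (Trummel and Weisinger, 1986). Hollinger et al. (2009) proved that the discounted MESPP objective is submodular. They deduced that sequential allocation turns a single-searcher approximation into one for a team. Their single-searcher routine is exponential in the planning horizon, and their analysis does not bound expected capture time.

Graph theorists call a randomly walking target a *drunk robber*. Komarov and Winkler (2014) proved that a visible drunk robber can be caught in $n+o(n)$ expected steps. Kehagias and Prałat (2012) and Kehagias et al. (2013) studied the invisible version. The latter paper gives general bounds and treats regular trees, grids and brooms. These results do not determine the worst case over all graphs.

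Komarov and Winkler (2016) also considered an invisible *gambler*, whose location is redrawn independently at each step from a known distribution. The worst-case capture time is then exactly $n$. That target has no dependence between successive locations, which is the source of the difficulty here.

The closest work concerns the hunter and rabbit game. Adler et al. (2003) gave an $O(n\log\operatorname{diam}G)$ strategy against any rabbit that cannot see the hunter. To our knowledge, this was also the best general bound for an invisible random walker. Their matching lower bound, and that of Babichenko et al. (2014), use rabbits that jump between non-adjacent vertices. We borrow from these papers the use of a random speed and a random delay, analyzed by the second moment method. Our contribution to the upper bound is the order in which cells are inspected.

We also use low-stretch spanning trees (Elkin et al., 2008; Dhamdhere et al., 2006), the Carne–Varopoulos inequality (Carne, 1985; Varopoulos, 1985), cutting a tree at shifted depths in the manner of Baker (1994), and the classical last-exit decomposition for Markov chains.

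## 3 Problem Setup

Let $G=(N,E)$ be a connected simple undirected graph with $n\ge16$ cells and distance $d$. There are $K\le n$ searchers. Searcher $k$ occupies $s_k(t)$ at time $t=0,1,\dots$, and in each step it waits or crosses one edge. The target's trajectory $e(0),e(1),\dots$ is independent of the searchers' choices. The capture time is

$$\tau=\min\{t: s_k(t)=e(t)\text{ for some }k\}.$$

Searchers receive no measurements before capture, so every strategy is a distribution over $K$-tuples of paths. Unless stated otherwise, they choose their starting cells.

A *dispersion matrix* is a stochastic matrix $D$ on $N$ with $D(x,y)=0$ whenever $d(x,y)>1$. It is *reversible* if $\pi(x)D(x,y)=\pi(y)D(y,x)$ for some positive probability vector $\pi$, whose least entry is denoted $\pi_{\min}$.

There are two *standard walks*. The first moves to a uniformly chosen neighbor. The second, which is the example given by Hollinger et al., chooses uniformly among the current cell and its neighbors. Both are reversible, with $\pi$ proportional to the weight $\omega(x)=\deg x$ or $\omega(x)=\deg x+1$, respectively. In both cases $\pi_{\min}\ge n^{-2}$.

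Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4 Environment and Target Modeling

### 4.1 Trees and Territories

The searchers will move on a random spanning tree. The following is a weak form of known results.

**Theorem 1** *From Elkin et al. (2008) and Dhamdhere et al. (2006): One can sample in polynomial time a spanning tree $\mathcal T$ of $G$ such that $\mathbb E\,d_{\mathcal T}(x,y)\le C(\log n)^3d(x,y)$ for all $x,y\in N$.*

A depth-first tour of $\mathcal T$ is a sequence of $2n-1$ cells. Split it into $K$ consecutive parts, each with at most $\lceil 2n/K\rceil$ entries. The cells in part $k$ form a subtree, the *territory* of searcher $k$. For each cell, fix as its *owner* one searcher whose territory contains it.

### 4.2 Target Motion

The algorithm needs only one property of the target. For $A\ge1$, call the target *$A$-diffusive* if

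$$\mathbb E\,d(e(t),e(t+h))\le A\sqrt h\qquad(t\ge0,\ h\ge1).$$

Such a target need not be Markovian.

**Theorem 2** *From Carne (1985) and Varopoulos (1985): A reversible dispersion matrix satisfies*

$$D^h(x,y)\le2\sqrt{\pi(y)/\pi(x)}\,\exp\!\big(-d(x,y)^2/(2h)\big).$$

**Lemma 1** *A target following a reversible dispersion matrix, from any prior, is $A$-diffusive with $A^2=2+2\log(2/\pi_{\min})$.*

**Proof** We have $\sum_y\sqrt{\pi(y)}\le\sqrt n\le\pi_{\min}^{-1/2}$. By Theorem 2, the squared displacement after $h$ steps from any cell exceeds $u$ with probability at most $\min\{1,(2/\pi_{\min})\exp(-u/(2h))\}$. The integral of this bound over $u\ge0$ is $A^2h$. Jensen's inequality finishes the proof. ■

## 5 Proposed Algorithm

### 5.1 Timetables

A *timetable* for a tree $F$ is a map $p$ from its vertices to the nonnegative integers such that

$$|p(x)-p(y)|\ge d_F(x,y)\quad\text{for all }x,y.$$

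A searcher can then be at every $x$ at time $p(x)$. By the triangle inequality, it suffices to check vertices that are consecutive in the order of $p$.

Effort is wasted when two inspections $h$ steps apart are close enough for the target to be present at both. For a random timetable, we measure this by

$$\varepsilon_h(x)=\max_{y:\ d_F(x,y)\le h^{2/3}}\ \mathbb P\big(h/2\le|p(x)-p(y)|\le h\big).$$

**Lemma 2** *For every tree $F$ with $m$ vertices, one can sample in polynomial time a timetable with values in $[0,40m]$ such that, for every vertex $x$,*

$$\sum_{h\ge1}\frac{\varepsilon_h(x)}h\le C\log\log(m+16).$$

The proof is in Appendix A. It builds $O(\log\log(m+16))$ nested partitions of the tree and a single order, of linear total length, in which every part of every partition is consecutive. It then shuffles blocks of time within each part.

### 5.2 Capture Time Guarantee

**Algorithm 1** Shuffled territory search

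```
Input: graph G, number of searchers K
Sample the tree of Theorem 1; form territories and owners
M ← 80⌈2n/K⌉
Start each searcher in its territory
for each round of 4M steps do
    for each searcher, with fresh independent randomness, do
        Sample a timetable p for its territory (Lemma 2)
        Sample S uniformly in [1,2] and U uniformly in [M,3M)
        Be at each territory cell x at time ⌊U + S·p(x)⌋ of the round
    end for
end for
```

The paths are feasible. Since $S\ge1$ and $p$ is integer valued, the gaps between inspections are at least those of $p$. All inspections fall in $[M,4M)$, which leaves $M$ steps to reach the first one. Each round is planned in expected polynomial time, drawing bits of $S$ and $U$ until the floors are determined.

**Theorem 3** *For every $A$-diffusive target, Algorithm 1 achieves*

$$\mathbb E\,\tau\le C\,\frac nK\,(\log\log n+\log A).$$

*If the starting cells are prescribed, the bound holds with $\operatorname{diam}G$ added.*

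**Proof** Put $\Lambda=\log\log n$. First condition on $\mathcal T$ and on the whole target trajectory, and consider one round, with time measured from its start. Let $q(x)$ be the time at which the owner of $x$ inspects it. Define

$$Z=\sum_{t=2M}^{3M-1}\mathbf 1[q(e(t))=t].$$

If $Z>0$, the target is captured by the end of the round. Since $0\le Sp(x)\le M$, each event in the sum has probability exactly $1/(2M)$, even given $p$ and $S$. Hence $\mathbb EZ=1/2$.

Consider two times $t<t+h$ in the sum, and write $x=e(t)$ and $y=e(t+h)$. If $x$ and $y$ have different owners, the two events are independent. Otherwise, both can occur only if $|S\Delta-h|<1$, where $\Delta=p(y)-p(x)$. Since $\Delta$ is an integer, this forces $h/2\le\Delta\le h$. It also confines $S$ to an interval of length $2/\Delta\le4/h$. The probability of both events is therefore at most

$$\frac{2}{Mh}\Big(\varepsilon_h(x)+\mathbf 1\big[d_{\mathcal T}(x,y)>h^{2/3}\big]\Big),$$

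where $\varepsilon_h(x)$ refers to the territory of the owner of $x$. Summing over pairs and applying Lemma 2 gives $\mathbb EZ^2\le C(\Lambda+B)$, where

$$B=\frac1M\sum_{t=2M}^{3M-1}\sum_{h=1}^{M}\frac1h\,\mathbf 1\big[d_{\mathcal T}(e(t),e(t+h))>h^{2/3}\big].$$

Thus $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c/(\Lambda+B)$.

The rounds are conditionally independent. Let $\bar B_r$ be the average of $B$ over the first $r$ rounds. By convexity of $u\mapsto1/(\Lambda+u)$,

$$\mathbb P(\tau\ge4Mr\mid\mathcal T,e)\le\exp\!\Big(-\frac{cr}{\Lambda+\bar B_r}\Big).\tag{1}$$

Now remove the conditioning. The tree is independent of the target, so Theorem 1 and Markov's inequality give

$$\mathbb P\big(d_{\mathcal T}(e(t),e(t+h))>h^{2/3}\big)\le A'h^{-1/6},\qquad A'=CA(\log n)^3.$$

Set $h_0=\lceil(6A'\log n)^6\rceil$. Terms with $h\le h_0$ contribute at most $1+\log h_0$ to $\bar B_r$. The other terms contribute at most $6A'h_0^{-1/6}\le1/\log n$ in expectation. Hence $\bar B_r\le2+\log h_0\le C(\Lambda+\log A)$ with probability at least $1-1/\log n$.

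In every case $\bar B_r\le1+\log M\le C\log n$. Equation 1 now yields

$$\mathbb P(\tau\ge4Mr)\le\exp\!\Big(-\frac{cr}{\Lambda+\log A}\Big)+\frac1{\log n}\exp\!\Big(-\frac{cr}{\log n}\Big).$$

Sum over $r\ge0$ and multiply by $4M\le Cn/K$. For prescribed starting cells, first spend $\operatorname{diam}G$ steps reaching the territories. The time-shifted target is still $A$-diffusive. ■

**Corollary 1** *For every reversible dispersion matrix and every prior, Algorithm 1 achieves $\mathbb E\tau\le C(n/K)\log\log(1/\pi_{\min})$. For either standard walk, it achieves $\mathbb E\tau\le C(n/K)\log\log n$.*

**Proof** Combine Theorem 3 and Lemma 1, using $1/\pi_{\min}\ge n$. ■

When degrees are comparable, this also bounds what optimal joint planning could gain on each individual map.

**Corollary 2** *Suppose the largest degree of $G$ is at most $\rho$ times the smallest, and the target follows a standard walk from the uniform prior. Let $\mathrm{OPT}$ be the optimal expected capture time. Then Algorithm 1 achieves $\mathbb E\tau\le C\rho\,(1+\mathrm{OPT})\log\log n$.*

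**Proof** The prior is dominated by the invariant measure $\omega/(n\min\omega)$, so $\mathbb P(e(t)=x)\le\rho/n$ for all $t$ and $x$. Every strategy therefore has $\mathbb P(\tau\ge t)\ge\max\{0,1-tK\rho/n\}$. Summing over $t\ge0$ gives $1+\mathrm{OPT}\ge n/(2\rho K)$. Now apply Corollary 1. ■

## 6 Lower Bounds

### 6.1 Rooms, Wings and Corridors

Both lower bounds use a set $\Omega\subseteq N$ of *rooms*. At each level $i=1,\dots,H$, the rooms are partitioned into *wings*. Level $i$ has a positive integer corridor length $L_i$ and a time scale $n_i=HL_i$, with $n_i\le L_{i+1}$ for $i<H$. We require three conditions.

1. **Rooms hold the target.** We have $|\Omega|\ge n/8$. Some stationary distribution $\pi$ of $D$ satisfies $1/(2n)\le\pi(x)\le16/n$ on rooms and $\pi(x)\le16/(Hn)$ elsewhere.
2. **Changing wings is slow.** There are disjoint sets $\Gamma_1,\dots,\Gamma_H\subseteq N$ such that every path between rooms in different level-$i$ wings contains at least $L_i$ cells of $\Gamma_i$.
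3. **The target spreads within wings.** If $x$ and $y$ are in the same level-$i$ wing and $L_i\le h<n_i$, then $D^h(x,y)\ge1/(13n_i)$.

**Lemma 3** *Suppose Conditions 1–3 hold, $n_H\le n/K$, and $H$ exceeds a suitable absolute constant. Under the uniform prior, every strategy for $K$ searchers has $\mathbb E\tau\ge cHn/K$.*

**Proof** Fix one searcher path $s(0),\dots,s(T-1)$, and for now start the target from $\pi$. Let $J$ be the set of times at which the searcher is in a room. For $t\in J$, let $w_t$ be the probability that a target at $s(t)$ at time $t$ avoids the searcher at all later times in $J$. Put $W=\sum_{t\in J}w_t$. Decomposing by the last meeting time in $J$ gives

$$\mathbb P_\pi(\text{meeting before }T)\le\frac{16W}n+\frac{16T}{Hn}.\tag{2}$$

The same decomposition, for a target at $s(t)$ at time $t\in J$, gives

$$\sum_{u\in J,\ u\ge t}D^{u-t}(s(t),s(u))\,w_u=1.\tag{3}$$

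For each level $i$, divide $J$ into *visits*. Cut between consecutive times in $J$ if the searcher is in different level-$i$ wings at those times, or if the times lie in different intervals $[jn_i,(j+1)n_i)$. Let $T_i$ be the time spent in $\Gamma_i$. By Condition 2, the number of level-$i$ visits is at most

$$1+T/n_i+T_i/L_i.$$

Let $W_i(t)$ be the sum of $w_u$ over times $u\ge t+L_i$ in the same level-$i$ visit as $t$. The lags $u-t$ lie in $[L_i,n_i)$, and these ranges are disjoint for different levels. Equation 3 and Condition 3 give

$$\sum_{i=1}^H\frac{W_i(t)}{13HL_i}\le1.$$

Call $t$ *light at level $i$* if $W_i(t)\le26L_i$. Every $t\in J$ is then light at $H/2$ or more levels.

In one level-$i$ visit, the light times have total weight at most $27L_i$. Indeed, if $t$ is the first of them, the times in $[t,t+L_i)$ weigh at most $L_i$, and the later times weigh $W_i(t)$. Counting over all levels,

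$$\frac H2W\le27\sum_{i=1}^H\Big(L_i+\frac TH+T_i\Big)\le27(n_H+2T).$$

By Equation 2, this searcher meets the target before $T$ with probability at most $C(T+n_H)/(Hn)$.

On $\Omega$, the uniform prior is at most $2\pi$. Under that prior, a union bound over the searchers gives

$$\mathbb P(\tau\ge T)\ge\frac18-\frac{CK(T+n_H)}{Hn}.$$

Take $T=\lceil cHn/K\rceil$ with $c$ small. For large $H$, the right side is at least $1/16$. This proves the bound for deterministic paths, and averaging extends it to every strategy. ■

### 6.2 Random Walks

**Theorem 4** *Whenever $n/K$ exceeds a suitable absolute constant, there is a connected graph with $n$ cells on which, for either standard walk from the uniform prior, every strategy for $K$ searchers has*

$$\mathbb E\tau\ge c\,\frac nK\log\log\frac nK.$$

The environment is built from nested units. For $H$ a large power of two, set

$$n_i=2^{5^iH^2},\qquad L_i=n_i/H\qquad(0\le i\le H).$$

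The unit $G_0$ is a clique of $n_0$ rooms, one of which is its *gate*. To form $G_i$, take a hypercube with $n_{i-1}^4$ vertices. Join each cube vertex to the gate of its own copy of $G_{i-1}$ by a path with $L_{i-1}$ new interior cells. These cells form a *level-$(i-1)$ corridor*. One cube vertex is the gate of $G_i$.

The unit $G_i$ has $n_i$ rooms. Each lower level contributes $n_i/H$ corridor cells and at most that many cube vertices. Hence $G_i$ has at most $3n_i$ cells.

For $n\ge8n_H$, take $\lfloor n/(4n_H)\rfloor$ copies of $G_H$. Attach to the gate of each a path of $L_H$ new cells, its level-$H$ corridor. Join the far ends of these corridors consecutively by edges. Finally, attach a path to one far end to bring the number of cells to exactly $n$. A level-$i$ wing is the set of rooms in one copy of $G_i$.

**Lemma 4** *For sufficiently large $H$, both standard walks on this graph satisfy Condition 3.*

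The proof is in Appendix B.

**Proof of Theorem 4** Choose the largest power of two $H$ for which $8n_H\le n/K$. Then $H\ge c\log\log(n/K)$, and $n_i\le L_{i+1}$.

There are at least $n/8$ rooms, each with weight between $n_0-1$ and $n_0+1$. Every other cell has weight at most $5^HH^2+3$, which is less than $n_0/H$ for large $H$. Condition 1 follows.

Let $\Gamma_i$ consist of the level-$i$ corridors. The only route from a copy of $G_i$ to a room outside it crosses the whole corridor attached to its gate, which gives Condition 2. Lemmas 4 and 3 complete the proof. ■

**Corollary 3** *Fix $\epsilon>0$. For $K\le n^{1-\epsilon}$ and either standard walk from the uniform prior, the maximum over connected $n$-cell graphs of the optimal expected capture time is $\Theta((n/K)\log\log n)$. The implied constants depend only on $\epsilon$.*

**Proof** Combine Corollary 1 and Theorem 4, using $\log\log(n/K)\ge\log\log n+\log\epsilon$. ■

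### 6.3 Non-Reversible Motion

A non-reversible target can cross corridors at full speed. This permits many more levels.

**Theorem 5** *Whenever $n/K$ exceeds a suitable absolute constant, there are a connected graph with $n$ cells and a dispersion matrix on it such that, under the uniform prior, every strategy for $K$ searchers has*

$$\mathbb E\tau\ge c\,\frac nK\cdot\frac{\log(n/K)}{\log\log(n/K)}.$$

**Proof** Let $H$ be the largest integer with $8H^{3H}\le n/K$, so that $H\ge c\log(n/K)/\log\log(n/K)$. Put $b=H^3$, $n_i=b^i$ and $L_i=n_i/H$ for $1\le i\le H$. Then $n_i\le L_{i+1}$.

A level-0 wing is one room, and a level-$i$ wing is the union of $b$ level-$(i-1)$ *subwings*. For $1\le i<H$, each level-$i$ wing has an exit corridor and an entrance corridor, each of $L_i$ cells. The target crosses corridors in one direction, one cell per step. It moves as follows.

* In a room, it leaves that level-0 wing with probability $1/H$ and otherwise waits.
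* Having left a level-$(i-1)$ wing, it continues with probability $1/b$ along the exit corridor of the enclosing level-$i$ wing, and so leaves that wing too. For $i=H$ this probability is zero. Otherwise it enters a uniformly chosen subwing of the level-$i$ wing, and its trip is said to have *level $i$*.
* To enter a level-0 wing, it steps into the room. To enter a higher wing, it crosses the entrance corridor and then enters a uniformly chosen subwing.

Each cell determines the next transition probabilities, so this is a Markov chain. Put an edge between distinct cells whenever a transition between them is possible. One level-$H$ wing, with the corridors inside it, has at most $3n_H$ cells.

Join $\lfloor n/(4n_H)\rfloor$ copies as in Section 6.2, using the last cell of one level-$(H-1)$ exit corridor as the gate. The target stays still on the added cells. Condition 2 holds with $\Gamma_i$ the union of the level-$i$ corridors.

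Assign mass $1$ to each room, $1/H$ to each exit or entrance corridor cell, and $0$ to the added cells. Every wing below level $H$ then emits flow $1/H$. An exit corridor receives $b\cdot(1/H)\cdot(1/b)=1/H$. A subwing receives $\big((b-1)/H+1/H\big)/b=1/H$, or $(b/H)/b=1/H$ at the top level. This measure is therefore stationary. Its total mass lies in $[n/8,n]$, which gives Condition 1.

For Condition 3, start in a room. The probability of being outside the rooms at a given time is the same for all starting rooms. By stationarity it is at most $2/H$, since each copy has room mass $n_H$ and corridor mass at most $2n_H/H$. For $L_i\le h<n_i$, consider four events.

* The target is outside the rooms at time $h$. This has probability at most $2/H$.
* It is outside the rooms at more than half of the times $0,\dots,h-1$. This has probability at most $4/H$.
* A trip of level greater than $i$ begins before time $h$. This has probability at most $hb^{-i}/H\le1/H$.
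* None of its first $\lceil h/2\rceil$ steps from rooms begins a trip of level at least $i$. This has probability at most $\exp(-L_ib^{1-i}/(2H))=\exp(-H/2)$.

For large $H$, none of these occurs with probability at least $1/2$. In that case the target is in a room at time $h$, and the highest level of its completed trips is exactly $i$. Given the times and levels of all trips, that room is uniform in the starting level-$i$ wing. Thus $D^h(x,y)\ge1/(2n_i)$, and Lemma 3 applies. ■

## 7 Conclusions

The worst-case time for one searcher to find an unseen random walker is $\Theta(n\log\log n)$. Teams of up to $n^{1-\epsilon}$ searchers with free starting cells divide this time by their size. In that range, independent search of fixed territories attains the optimal worst-case order without using the prior or the dispersion matrix. The results are asymptotic, and the constants have not been optimized.

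Two questions remain open. The graphs in Theorem 4 have unbounded degree, and we do not know whether linear time suffices for standard walks on bounded-degree graphs. For general Markov targets and one searcher, a factor of $\log\log n$ separates Theorem 5 from the $O(n\log n)$ upper bound.

## Appendix A: Proof of Lemma 2

Define scales by

$$a_1=4,\qquad a_{i+1}=\lfloor5a_i/4\rfloor,\qquad R_i=2^{5a_i},\qquad \ell_i=2^{6a_i}.$$

The $a_i$ increase strictly, and $a_{i+1}-3\ge\frac54(a_i-3)$. Also $\ell_{i+1}^{2/3}\le R_i$ and $\sum_iR_i/\ell_i\le1/8$. In this appendix, $H$ is the number of indices $i$ with $\ell_i\le m$, so $H\le C\log\log(m+16)$. If $H=0$, there are no cuts or shuffles below.

### Step 1: Nested clusters

Root $F$ anywhere. Let $F_v$ be the subtree rooted at $v$. The *height* of $v$ is its greatest distance to a vertex of $F_v$.

Choose $\theta$ uniformly modulo $R_H$. For $1\le i\le H$, call $v$ an *$i$-top* if it is the root, or if its height is at least $R_i$ and its depth is congruent to $\theta$ modulo $R_i$. Deleting the edge above every non-root $i$-top splits $F$ into *$i$-clusters*, each containing one $i$-top. Regard every vertex as a $0$-top and as its own $0$-cluster.

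Every $i$-top is an $(i-1)$-top, so the partitions are nested. They have two further properties.

* Every vertex is at distance less than $2R_i$ from the top of its $i$-cluster. Otherwise, the first $R_i$ vertices below the top on the path to it would all have height at least $R_i$, and one would be an $i$-top.
* Vertices $x$ and $y$ lie in different $i$-clusters with probability at most $d_F(x,y)/R_i$.

### Step 2: A short order in which all clusters are intervals

Let $\prec_0$ be the depth-first preorder in which children are taken in nondecreasing order of height. Define $\prec_i$ by listing the $i$-clusters in the preorder of their tops, using $\prec_{i-1}$ within each cluster. By nesting, every cluster of every level is an interval of $\prec_H$.

Visit the vertices in the order $\prec_H$ along shortest paths, and let $p_0$ be the resulting timetable, starting at $0$. We claim that

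$$\max p_0\le18m.\tag{4}$$

Let $I_i(v)$ be the number of maximal $\prec_i$-intervals that make up $F_v$. Then $I_0(v)=1$, and the walk crosses the edge above $v$ at most $2I_H(v)$ times.

Let $X$ be the $i$-cluster of $v$, with top $u$. An *exit* of $X$ is an $i$-top whose parent lies in $X$. We compare $I_i(v)$ with $I_{i-1}(v)$.

If $v=u$, then $I_i(v)=1$. Suppose $v\ne u$. The set $F_v\cap X$ consists of at most $I_{i-1}(v)$ intervals of $\prec_i$. The set $F_v\setminus X$ is a union of $i$-clusters whose tops are consecutive among the $i$-tops in preorder. It is therefore empty or a single interval. Hence $I_i(v)\le I_{i-1}(v)+1$, and an increase requires $v$ to be an ancestor of an exit of $X$.

There is also no increase if $X$ has exactly one exit $z$. To see this, descend from $u$, always taking the last child, to the vertex $z'$ at the depth of $z$. The last child is a tallest child, so $z'$ exists and its height is at least that of $z$. Thus $z'$ is an $i$-top below $u$. It must lie in $F_z$, and so $z'=z$. It follows that $F_z$ is a final segment of $F_u$ in preorder. Both $\prec_{i-1}$ and $\prec_i$ therefore list $X$ as an interval, in the same order, followed immediately by $F_z$. For an ancestor $v$ of $z$ in $X$, this gives $I_i(v)=I_{i-1}(v)$.

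It remains to count ancestors of exits in clusters with two or more exits. Let $\nu(j)$ be the number of vertices of height $j$. In the rooted tree formed by the $i$-clusters, every non-root leaf contains a vertex of height exactly $R_i$. In any rooted tree, the nodes with at least two children have in total at most twice as many children as there are leaves. So there are at most $2\nu(R_i)$ relevant exits, and each has at most $2R_i$ ancestors in the cluster it leaves.

The sequence $\nu$ is nonincreasing and sums to $m$. The ranges $(R_i/2,R_i]$ are disjoint, so $\sum_iR_i\nu(R_i)\le2m$. Therefore

$$\sum_vI_H(v)\le m+4\sum_iR_i\nu(R_i)\le9m,$$

which proves Equation 4.

### Step 3: Shuffling

For $i=1,\dots,H$, obtain $p_i$ from $p_{i-1}$ using fresh randomness. Choose $\theta_i$ uniformly in $\{0,\dots,\ell_i-1\}$ and write

$$p_{i-1}(x)+\theta_i=\beta_i(x)\,\ell_i+r_i(x),\qquad 0\le r_i(x)<\ell_i.$$

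Call the integer $\beta_i(x)$ the *block* of $x$. For each $i$-cluster, permute uniformly at random all block indices strictly between the least and the greatest that it occupies. Fix all other indices, and let $\sigma_i$ be the resulting permutation. Set

$$p_i(x)=\sigma_i(\beta_i(x))\,(\ell_i+4R_i)+r_i(x).$$

Inductively, all clusters of level at least $i$ are intervals before this step. The permuted ranges are therefore disjoint, and each contains vertices of only one $i$-cluster. The step changes the order only within $i$-clusters, so all clusters of level at least $i$ remain intervals.

To check that $p_i$ is a timetable, take two consecutive vertices in the new order. If they share a block, their time difference is unchanged. If they lie in different blocks of one $i$-cluster, the difference exceeds $4R_i$, which exceeds their distance. If they lie in different $i$-clusters, both blocks were fixed, so the difference has not decreased.

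The last occupied block is fixed, so $\max p_i\le(1+4R_i/\ell_i)(\max p_{i-1}+\ell_i)$. Since $\sum_{i\le H}\ell_i\le2m$, the final timetable $p=p_H$ satisfies

$$\max p\le\exp(1/2)\,(18m+2m)\le40m.$$

All of these steps take polynomial time.

### Step 4: Each level contributes a constant

Fix a vertex $x$, a level $1\le i\le H$, and a lag $2\ell_i\le h<2\ell_{i+1}$. Let $d_F(x,y)\le h^{2/3}$. If $h/2\le|p(x)-p(y)|\le h$, then one of the following events occurs.

* **(a)** The vertices $x$ and $y$ lie in different $i$-clusters.
* **(b)** For some $j$ with $i<j\le H$, either $r_j(x)<h$ or $r_j(x)\ge\ell_j-h$.
* **(c)** The vertices lie in the same $i$-cluster, and $h/2\le|p_i(x)-p_i(y)|\le h$.

Indeed, suppose (b) fails. For each $j>i$, any vertex outside the block of $x$ then differs from $x$ by more than $h$ under $p_j$. Descending from $j=H$, we find that $x$ and $y$ share a block at every such step. Their time difference is thus unchanged after step $i$.

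Event (a) has probability at most $h^{2/3}/R_i$. Each $r_j(x)$ is uniform, so event (b) has probability at most $\sum_{j>i}2h/\ell_j\le4h/\ell_{i+1}$.

For (c), condition on all choices preceding $\sigma_i$. Let $g$ be the difference between the greatest and least blocks occupied by the $i$-cluster of $x$. This number does not depend on $y$ or $h$. Since $h/2\ge\ell_i$, event (c) requires $x$ and $y$ to be in different blocks, and in particular $g\ge1$. Let $\delta\in[1,g]$ be the distance between their permuted block indices. Then

$$(\delta-1)\ell_i\le|p_i(x)-p_i(y)|\le3\delta\ell_i.$$

So (c) requires both $h\le6g\ell_i$ and $\delta\le2h/\ell_i$.

For every $\lambda\ge1$, we have $\mathbb P(\delta\le\lambda)\le6\lambda/g$. This is trivial if $g\le6$, or if the two blocks are the fixed end blocks, in which case $\delta=g$. Otherwise one of them is interior. Given the position of the other, it is uniform on at least $g-2$ positions, at most $2\lambda$ of which are within distance $\lambda$.

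Combining the three bounds gives

$$\varepsilon_h(x)\le\frac{h^{2/3}}{R_i}+\frac{4h}{\ell_{i+1}}+\mathbb E\Big[\frac{12h}{g\ell_i}\,\mathbf 1[h\le6g\ell_i]\Big],$$

where the expression in the expectation is zero when $g=0$. Divide by $h$ and sum over $2\ell_i\le h<2\ell_{i+1}$. The three terms contribute at most $3$, $8$ and $72$.

Lags below $2\ell_1$ contribute an absolute constant. So do lags of at least $2\ell_{H+1}>2m$, because $\varepsilon_h(x)=0$ for $h>80m$. The total is at most $83H+C$. ■

## Appendix B: Proof of Lemma 4

Fix $1\le i\le H$ and a copy $Y$ of $G_i$, with gate $z$. Write $a=n_{i-1}$, so that $n_i=a^5$. The top cube of $Y$ has dimension $\kappa$, where $2^\kappa=a^4$. Throughout, $o(1)$ tends to zero as $H\to\infty$, uniformly in $i$.

The *fiber* of a cube vertex consists of that vertex, its copy of $G_{i-1}$, and the corridor between them. It is connected and has at most $4a$ cells. Every cell has weight at most $n_0+1\le2a$, so a fiber has total weight at most $8a^2$.

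Let $\tilde D$ be the standard walk of the same type on the graph $Y$ alone, with weights $\tilde\omega$ and stationary distribution $\tilde\pi$.

### Step 1: The isolated walk mixes quickly

For a real function $f$ on $Y$, let

$$\mathcal E_\pm(f)=\sum_{xy\in E(Y)}(f(x)\pm f(y))^2.$$

Then $\langle f,(I-\tilde D)f\rangle_{\tilde\omega}=\mathcal E_-(f)$ and $\langle f,(I+\tilde D)f\rangle_{\tilde\omega}\ge\mathcal E_+(f)$. Write $\mathcal E^u_\pm$ for the part of the sum inside the fiber of $u$.

Let $\bar f$ be the mean of $f$ on the cube. The least nonzero eigenvalue of the cube's Laplacian is $2$. Hence $\sum_u(f(u)-\bar f)^2$ is at most half the contribution of the cube edges to $\mathcal E_-(f)$. For $x$ in the fiber of $u$, Cauchy–Schwarz along a path gives $(f(x)-f(u))^2\le4a\,\mathcal E_-^u(f)$. Therefore

$$\sum_x\tilde\omega(x)(f(x)-\bar f)^2\le8a^2\sum_u\Big(8a\,\mathcal E^u_-(f)+2(f(u)-\bar f)^2\Big)\le64a^3\mathcal E_-(f).$$

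Each fiber contains a triangle. So each $x$ in the fiber of $u$ lies on an odd closed walk in that fiber that has length at most $8a$ and uses no edge more than twice. The alternating sum of $f(y)+f(y')$ over the edges $yy'$ of this walk is $2f(x)$. Cauchy–Schwarz gives $f(x)^2\le4a\,\mathcal E_+^u(f)$, and hence

$$\sum_x\tilde\omega(x)f(x)^2\le32a^3\mathcal E_+(f).$$

Every eigenvalue of $\tilde D$ other than the simple eigenvalue $1$ thus has modulus at most $1-1/(64a^3)$. Also $1/\tilde\pi_{\min}\le6a^6$. The spectral expansion gives, for all $x,y\in Y$ and $t\ge a^4$,

$$\left|\frac{\tilde D^t(x,y)}{\tilde\pi(y)}-1\right|\le6a^6\exp(-a/64)=o(1).\tag{5}$$

### Step 2: The target is unlikely to leave by time $n_i$

Start the target at any $x\in Y$. It can be coupled to agree with the isolated walk until it first takes the single edge leaving $Y$, which is at $z$.

Consider the first $a^4=2^\kappa$ steps. Whenever the target leaves a fiber, it uses a uniformly chosen outgoing edge. There are $\kappa$ such edges, or $\kappa+1$ for the fiber of $z$. Let $Q$ be the simple random walk matrix on the cube, and let $x$ lie in the fiber of $u$. The probability of leaving $Y$ during these steps is at most

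$$\frac1{\kappa+1}\sum_{j<2^\kappa}Q^j(u,z)\le\frac1{\kappa+1}\sum_{j<2^\kappa}Q^j(z,z),$$

where the inequality follows by decomposing at the first visit to $z$.

Now $Q^j(z,z)=2^{-\kappa}\sum_{r=0}^\kappa\binom\kappa r(1-2r/\kappa)^j$, which vanishes for odd $j$. Summing over even $j$ gives

$$\sum_{j<2^\kappa}Q^j(z,z)\le1+2^{-\kappa}\sum_{r=1}^{\kappa-1}\binom\kappa r\frac{\kappa^2}{4r(\kappa-r)}\le1+2^{-\kappa}\sum_{r=1}^{\kappa-1}\binom{\kappa+2}{r+1}\le5.$$

The middle inequality uses $(r+1)(\kappa-r+1)\le4r(\kappa-r)$. An early exit therefore has probability at most $5/(\kappa+1)=o(1)$.

For $t\ge a^4$, Equation 5 bounds the probability of a first exit in the step following time $t$ by

$$\frac{\tilde D^t(x,z)}{\omega(z)}\le\frac{2}{\tilde\omega(Y)}\le\frac2{n_i(n_0-1)}.$$

The sum over $t<n_i$ is $o(1)$. Together with Equation 5, this shows that for large $H$,

$$\|D^t(x,\cdot)-\tilde\pi\|_{\mathrm{TV}}\le\frac14\qquad(x\in Y,\ a^4\le t\le n_i).\tag{6}$$

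### Step 3: A pointwise lower bound

Let $x$ and $y$ be rooms of $Y$, and let $L_i\le h<n_i$. Since $L_i=a^5/H\ge2a^4$, we can write $h=h_1+h_2$ with both parts in $[a^4,n_i]$. Put

$$\mu(v)=\min\{D^{h_1}(x,v),D^{h_2}(y,v)\}.$$

Equation 6 gives $\sum_{v\in Y}\mu(v)\ge1/2$. By reversibility and Cauchy–Schwarz,

$$D^h(x,y)\ge\omega(y)\sum_{v\in Y}\frac{\mu(v)^2}{\omega(v)}\ge\frac{\omega(y)}{4\,\omega(Y)}\ge\frac{n_0-1}{12\,n_i(n_0+1)}\ge\frac1{13n_i}.$$

This is Condition 3. ■
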